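# Optimal convergence of restrictively preconditioned and other inexact block methods for symmetric positive definite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric positive definite block two-by-two systems, Bai and Wang bounded the convergence rate of the restrictively preconditioned conjugate gradient (RPCG) method. Their bound involves the Cauchy–Buniakowskii–Schwarz constant and the accuracies of upper approximations to the two diagonal blocks, and it requires a smallness condition on these numbers. We remove this condition and replace their condition number estimate by the best possible one. Under the same hypotheses, we then study all methods that are preconditioned only by solves with the two approximate blocks, in an order fixed in advance. For every such order, we express the smallest worst-case energy error through an explicit finite-dimensional extremal problem and give a short recurrence that attains it. When the two numbers of solves have an integer ratio, we find the optimal rate over all orders in closed form. For an even ratio, we find the optimal error itself.

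*MSC:* 65F10; 65F08; 65Y20

*Keywords:* Block two-by-two matrix; Restrictive preconditioner; Conjugate gradient method; Inexact block solves; Minimax error

## 1. Introduction

For real symmetric matrices, let $X\preceq Y$ mean that $Y-X$ is positive semidefinite. For a matrix with positive eigenvalues, let $\kappa(\cdot)$ be the ratio of the largest to the smallest. We consider the symmetric positive definite (SPD) system

$$Ax=b,\qquad A=\begin{bmatrix}B&E\\E^T&C\end{bmatrix}\in\mathbb R^{n\times n},\quad B\in\mathbb R^{m\times m},\quad C\in\mathbb R^{\ell\times\ell},\tag{1.1}$$

with solution $x^*$. Vectors are partitioned as $x=(y,z)$ or $r=(r^{(1)},r^{(2)})$.

Fix $\gamma,\nu_B,\nu_C\in(0,1)$. The system, together with SPD matrices $\widehat B=L_BL_B^T$ and $\widehat C=L_CL_C^T$, is called *admissible* if

$$|y^TEz|\le\gamma\|y\|_B\|z\|_C\quad\text{for all }y,z,\tag{1.2}$$

$$(1-\nu_B)\widehat B\preceq B\preceq\widehat B,\qquad(1-\nu_C)\widehat C\preceq C\preceq\widehat C.\tag{1.3}$$

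These are the hypotheses of Bai and Wang [4], who developed an inexact form of the RPCG method of [3]. Put $J_B=L_B^{-1}BL_B^{-T}$, $J_C=L_C^{-1}CL_C^{-T}$, $\bar E=L_B^{-1}EL_C^{-T}$ and

$$P=\begin{bmatrix}L_B&O\\E^TL_B^{-T}&L_C\end{bmatrix},\quad H=P^{-1}AP^{-T},\quad \bar W=\begin{bmatrix}I&(I-J_B)\bar E\\\bar E^T(I-J_B)&I-\bar E^T\bar E\end{bmatrix}.$$

Their method is the conjugate gradient (CG) method preconditioned by $PWP^T$, where $W$ is an SPD approximation to $\bar W$. Their main result [4, Theorem 2.1] is the CG error bound with condition number $\sigma(\nu,\gamma)\kappa(W^{-1}\bar W)$, where $\nu=\max\{\nu_B,\nu_C\}$ and

$$\sigma(\nu,\gamma)=\frac{1-\nu-\gamma\nu\sqrt{1-\nu}-\gamma^2}{(1-\nu)^2-\gamma\nu\sqrt{1-\nu}-(1+\nu)\gamma^2}.$$

It requires $\gamma<\Gamma(\nu)$, where $\Gamma(\nu)$ is the positive zero of the denominator.

For the related two-level preconditioners, estimates valid for all $\gamma<1$ go back to Axelsson and Gustafsson [2]; see also [1,5]. The closest later results are those of Falgout, Vassilevski and Zikatanov [11] and Xu [16]. They concern particular iterations and do not determine whether the same solves could be used better. In optimization, Chambolle, Tan and Vaiter [7] accelerated two-block descent with inner steps. Kovalev, Gasnikov and Malinovsky [13] obtained the optimal numbers of evaluations for the two blocks up to constant factors. For a single block, the optimality of the Chebyshev rate is classical [14]. We know of no exact minimax result for the class (1.2)–(1.3).

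Define $\alpha,\beta>0$ and $K_B,K_C$ by

$$\nu_B=\frac1{\cosh^2\alpha},\quad\nu_C=\frac1{\cosh^2\beta},\quad K_B=\frac{\nu_B}{1-\nu_B}=\frac1{\sinh^2\alpha},\quad K_C=\frac{\nu_C}{1-\nu_C}=\frac1{\sinh^2\beta}.$$

For $\lambda,\mu>0$, let $\delta=\delta(\lambda,\mu)$ be the unique root in $(0,\min\{\lambda,\mu\})$ of

$$\Bigl(1-\frac{\sinh^2\delta}{\sinh^2\lambda}\Bigr)\Bigl(1-\frac{\sinh^2\delta}{\sinh^2\mu}\Bigr)=\gamma^2\cosh^2\delta.\tag{1.4}$$

This is a quadratic equation for $\sinh^2\delta$. We will use the classical CG estimate [1] in the following form. If $M$ is SPD and $\kappa(M^{-1}A)\le\kappa_0=\coth^2d$, then

$$\frac{\|x_k-x^*\|_A}{\|x_0-x^*\|_A}\le\frac1{\cosh2kd}\le2\Bigl(\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1}\Bigr)^k.\tag{1.5}$$

In Section 2 we prove the theorem of [4] for all admissible systems, with the sharp constant in place of $\sigma$. Section 3 contains the main result: the exact minimax error, and a method attaining it, for every prescribed order of solves with $\widehat B$ and $\widehat C$. Section 4 optimizes the order. In particular, with $2k$ solves with $\widehat B$ and $k$ with $\widehat C$, the optimal error reduction is exactly $1/\cosh(2k\delta(2\alpha,\beta))$. Section 5 gives CG methods with the optimal rates for the ratios 1:1 and 2:1. Sections 6 and 7 compare the bounds and state the limitations.

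## 2. A sharp convergence theorem for the RPCG method

**Theorem 2.1.** *Let $s$ be the larger root of*

$$(s-K_B)\bigl(s-K_C-2\gamma^2\nu_B(1-\nu_B)\bigr)=\gamma^2(s-\nu_B)^2,\tag{2.1}$$

*and put $\sigma_*=1+s$.*

(i) *Every admissible system satisfies $H\preceq\bar W\preceq\sigma_*H$. Hence, for every SPD matrix $W$, the RPCG iterates satisfy*

$$\|x_k-x^*\|_A\le2\left(\frac{\sqrt{\sigma_*\kappa(W^{-1}\bar W)}-1}{\sqrt{\sigma_*\kappa(W^{-1}\bar W)}+1}\right)^k\|x_0-x^*\|_A.$$

(ii) *Some admissible system has $\kappa(\bar W^{-1}H)=\sigma_*$.*

**Proof.** The left side of (2.1) minus the right side is a quadratic with positive leading coefficient, and it is negative at $K_B$. So $s>K_B$, and then (2.1) gives $s>K_C$.

Put $R=I-J_B$ and write an arbitrary vector as $x=(y+w,z)$ with $w=\bar Ez$. Then

$$x^THx=y^TJ_By+2y^Tw+z^TJ_Cz,$$

$$x^T(\bar W-H)x=(y+w)^TR(y+w)+w^TRw+z^T(I-J_C)z\ge0.$$

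By (1.3), $I-J_C\preceq K_CJ_C$. By (1.2), $w^TJ_B^{-1}w\le\gamma^2z^TJ_Cz$. Therefore

$$x^T(\sigma_*H-\bar W)x\ge s(y^TJ_By+2y^Tw)+\frac{s-K_C}{\gamma^2}w^TJ_B^{-1}w-(y+w)^TR(y+w)-w^TRw.$$

In an orthonormal eigenbasis of $R$, the right side is a sum of binary forms. For an eigenvalue $t\in[0,\nu_B]$ and $K=t/(1-t)$, the form is

$$(1-t)(s-K)y^2+2(s-t)yw+\Bigl(\frac{s-K_C}{\gamma^2(1-t)}-2t\Bigr)w^2.$$

Its first coefficient is positive. It is thus nonnegative exactly when

$$\frac{s-K_C}{\gamma^2}\ge2t(1-t)+\frac{(s-t)^2}{s-K}=s+(K-2t^2)+\frac{t^2K^2}{s-K}.\tag{2.2}$$

The last term increases with $t$. So does $K-2t^2$, because $4t(1-t)^2\le16/27<1$. By (2.1), equality holds in (2.2) at $t=\nu_B$. Hence $\bar W\preceq\sigma_*H$, and (1.5) completes the proof of (i).

For (ii), take $L_B=I$, $L_C=1$ and

$$B=\operatorname{diag}(1,1-\nu_B),\quad C=1-\nu_C,\quad E=\bigl(0,\ \gamma\sqrt{(1-\nu_B)(1-\nu_C)}\bigr)^T.\tag{2.3}$$

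The two estimates taken from (1.2) and (1.3) are now equalities, and the binary form for $t=\nu_B$ is singular. So $\sigma_*$ is an eigenvalue of $H^{-1}\bar W$. The first unit vector gives the eigenvalue 1. □

The proof in [4] bounds $\kappa(\bar W^{-1}H)$ by $\sigma$, so (ii) gives $\sigma_*\le\sigma(\nu,\gamma)$ whenever $\gamma<\Gamma(\nu)$. The ratio $\sigma/\sigma_*$ tends to infinity as $\gamma\uparrow\Gamma(\nu)$.

## 3. General description of the optimal method

By a translation we assume $x_0=0$. An *order* $\pi$ is a word with $p\ge1$ letters $\mathsf B$ and $q\ge1$ letters $\mathsf C$. Starting with zero subspaces $\mathcal Y\subset\mathbb R^m$ and $\mathcal Z\subset\mathbb R^\ell$, read the letters in turn and update

$$\begin{aligned}\mathsf B:&\quad\mathcal Y\leftarrow\mathcal Y+\widehat B^{-1}\bigl(\operatorname{span}\{b^{(1)}\}+B\mathcal Y+E\mathcal Z\bigr),\\ \mathsf C:&\quad\mathcal Z\leftarrow\mathcal Z+\widehat C^{-1}\bigl(\operatorname{span}\{b^{(2)}\}+E^T\mathcal Y+C\mathcal Z\bigr).\end{aligned}$$

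A *block method of order $\pi$* is any method whose output lies in the final space $\mathcal Y\times\mathcal Z$. Its coefficients may depend on the system in any way, and each solve may have any number of right-hand sides. This covers Krylov methods with inexact block diagonal, triangular or factorized preconditioners built from $\widehat B$ and $\widehat C$, including inner iterations of prescribed length. For example, $k$ RPCG steps with $W=I$ have order $(\mathsf{BCB})^k$.

Associate with $\pi$ a graph on the vertices $\mathsf b_0,\dots,\mathsf b_p,\mathsf c_0,\dots,\mathsf c_q$, with two kinds of edges.

- The *links* are the pairs $\{\mathsf b_{i-1},\mathsf b_i\}$, of weight $h=\cosh2\alpha$, and $\{\mathsf c_{j-1},\mathsf c_j\}$, of weight $h=\cosh2\beta$.
- The *fronts* are the pairs $\{\mathsf b_i,\mathsf c_j\}$ such that some prefix of $\pi$ has $i$ letters $\mathsf B$ and $j$ letters $\mathsf C$.

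The first front is $\{\mathsf b_0,\mathsf c_0\}$, the last is $\{\mathsf b_p,\mathsf c_q\}$, and each letter replaces one vertex of the current front.

A *configuration of width $T$* assigns to each vertex $v$ a number $t_v$, a number $\rho_v>0$ and a row vector $\zeta_v\in\mathbb R^2$. We require $t_v=0$ on the first front, $t_v=T$ on the last, and

$$|\zeta_v|^2+\rho_v^2=1\quad\text{for all }v,\tag{3.1}$$

$$\cosh(t_u-t_v)=\gamma^{-1}\zeta_u\cdot\zeta_v\quad\text{on fronts},\tag{3.2}$$

$$\cosh(t_u-t_v)\le\zeta_u\cdot\zeta_v+h_{uv}\rho_u\rho_v\quad\text{on links}.\tag{3.3}$$

Let $T(\pi)$ be the supremum of the widths. It depends only on $\pi,\gamma,\nu_B,\nu_C$.

Width zero is feasible with $t_v=0$ and $\rho_v=\epsilon$ whenever $0<\epsilon^2\le1-\gamma$: use one vector $\zeta$ for all $\mathsf b_i$ and another for all $\mathsf c_j$. By (3.1) and (3.2), all variables are bounded. Hence there is a limit of configurations with width $T(\pi)$, in which some $\rho_v$ may vanish. Fix such a limit and write $T=T(\pi)$.

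Choose unit row vectors $\omega_v\in\mathbb R^2$ successively along $\mathsf b_0,\dots,\mathsf b_p$ so that on each link

$$\cosh(t_u-t_v)=\zeta_u\cdot\zeta_v+\rho_u\rho_v\bigl(\cosh^2\alpha-(\omega_u\cdot\omega_v)\sinh^2\alpha\bigr).\tag{3.4}$$

This is possible by continuity. For $\omega_v=\omega_u$ the right side is at most 1, and for $\omega_v=-\omega_u$ it is the right side of (3.3). Put

$$g_v=e^{t_v}\bigl(\zeta_v,\ \rho_v\cosh\alpha,\ \rho_v\omega_v\sinh\alpha\bigr)\in\mathbb R^{1\times5}.$$

Do the same for the vertices $\mathsf c_j$, with $\beta$ in place of $\alpha$. Finally, let

$$\Sigma=\operatorname{diag}(1,1,1,-1,-1),\quad\Pi=\operatorname{diag}(1,1,0,0,0),\quad N_B=\operatorname{diag}(0,0,\nu_B-1,1,1),$$

and define $N_C$ likewise.

**Method 3.1** (The optimal block method of order $\pi$).

1. Set $Y=O\in\mathbb R^{m\times5}$, $Z=O\in\mathbb R^{\ell\times5}$ and $s=0\in\mathbb R^n$.
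2. Read the letters of $\pi$ in turn. For a letter $\mathsf B$ that replaces $u$ by $u'$ in the front, put
$$\Delta=g_{u'}-g_u,\qquad\eta=\tfrac12\Delta N_B\Delta^T,\qquad\theta=\tfrac12(e^{2t_{u'}}-e^{2t_u}).$$
If $\eta=0$, set $d=0$. Otherwise compute
$$d=\eta^{-1}\Bigl[\widehat B^{-1}\bigl(\theta b^{(1)}-BY\Sigma\Delta^T-\gamma^{-1}EZ\Pi\Delta^T\bigr)-YN_B\Delta^T\Bigr].$$
Update $Y\leftarrow Y+d\Delta$ and $s^{(1)}\leftarrow s^{(1)}+\theta d$. For a letter $\mathsf C$, interchange the roles of the blocks.
3. Return $\widehat x=2s/(e^{2T}+1)$.

This is a block method of order $\pi$. Each solve has a single right-hand side, and the recurrence carries six vectors of length $n$.

Obtaining a method and a hard problem from the two sides of one extremal problem is an idea from the exact complexity theory of first-order methods [10,15]. The factors $e^{t_v}$ play the role of Combes–Thomas weights [9].

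**Theorem 3.1.** *Let $\pi$ be any order.*

(i) *For every admissible system, Method 3.1 gives*
$$\|\widehat x-x^*\|_A\le\frac{\|x^*\|_A}{\cosh T(\pi)}.$$

(ii) *There is an admissible system with $n=p+q+2$ and $x^*\ne0$ on which the output $x$ of every block method of order $\pi$ satisfies*
$$\|x-x^*\|_A\ge\frac{\|x^*\|_A}{\cosh T(\pi)}.$$

**Proof of (i).** Condition (1.2) is equivalent to

$$A_\gamma:=\begin{bmatrix}B&E/\gamma\\E^T/\gamma&C\end{bmatrix}\succeq O.$$

On $n\times5$ matrices $X=\begin{bmatrix}Y\\Z\end{bmatrix}$ define the symmetric bilinear form

$$\langle X,X'\rangle=\operatorname{tr}\bigl[(Y^TBY'+Z^TCZ')\Sigma+Y^T\widehat BY'N_B+Z^T\widehat CZ'N_C+\gamma^{-1}(Y^TEZ'+Z^TE^TY')\Pi\bigr].$$

It is a sum over the five columns. The matrix for columns 1 and 2 is $A_\gamma$. For column 3 it is $\operatorname{diag}(B-(1-\nu_B)\widehat B,\ C-(1-\nu_C)\widehat C)$, and for columns 4 and 5 it is $\operatorname{diag}(\widehat B-B,\widehat C-C)$. So the form is positive semidefinite.

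Let $\{u,v\}$ be the front after $j$ letters, with $u$ its $\mathsf b$-vertex. For $x=(y,z)$ put $F_jx=\begin{bmatrix}yg_u\\zg_v\end{bmatrix}$. By (3.1) and (3.2),

$$g_u\Sigma g_u^T=e^{2t_u},\qquad g_uN_Bg_u^T=0,\qquad\gamma^{-1}g_u\Pi g_v^T=\tfrac12(e^{2t_u}+e^{2t_v}),\tag{3.5}$$

and similarly for $v$. With $N=p+q$, it follows that

$$\langle F_0x,F_0x'\rangle=x^TAx',\qquad\langle F_Nx,F_Nx'\rangle=e^{2T}x^TAx'.\tag{3.6}$$

Suppose that letter $j$ is $\mathsf B$ and changes the front from $\{u,v\}$ to $\{u',v\}$. The other case is symmetric. Put $Gy=\begin{bmatrix}y\Delta\\O\end{bmatrix}$, so that $F_jx=F_{j-1}x+Gy$. Equation (3.4) says that $\Delta\Sigma\Delta^T=0$. Subtracting (3.5) for the two fronts therefore gives

$$\Delta\Sigma g_u^T=\gamma^{-1}\Delta\Pi g_v^T=\theta,\qquad\Delta N_Bg_u^T=-\eta.$$

Hence, for all $w\in\mathbb R^m$,

$$\langle Gw,Gy\rangle=2\eta\,w^T\widehat By,\qquad\langle Gw,F_{j-1}x\rangle=w^T\bigl(\theta(Ax)^{(1)}-\eta\widehat By\bigr).\tag{3.7}$$

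Let $X_j$ be the matrix stored after $j$ letters, so that $X_j=X_{j-1}+Gd$. The definition of $d$ says that

$$\langle Gw,X_{j-1}\rangle=w^T\bigl(\theta b^{(1)}-\eta\widehat Bd\bigr).\tag{3.8}$$

This also holds if $\eta=0$. Indeed, $2\eta=\Delta(N_B+\Sigma)\Delta^T$ and $N_B+\Sigma=\operatorname{diag}(1,1,\nu_B,0,0)$, so the first three entries of $\Delta$ then vanish. Now $\Delta\Sigma\Delta^T=0$ forces $\Delta=0$ and $\theta=0$.

Put $R_j=F_jx^*-X_j$ and $w=y^*-d$, where $x^*=(y^*,z^*)$. Then $R_j=R_{j-1}+Gw$. By (3.7) and (3.8),

$$\langle Gw,R_{j-1}\rangle=-\eta\,w^T\widehat Bw=-\tfrac12\langle Gw,Gw\rangle.$$

Thus $\langle R_j,R_j\rangle$ is conserved, and

$$\langle R_N,R_N\rangle=\|x^*\|_A^2.\tag{3.9}$$

The same two equations give, for every $x$,

$$\langle F_jx,X_j\rangle-\langle F_{j-1}x,X_{j-1}\rangle=\theta\bigl(y^Tb^{(1)}+d^T(Ax)^{(1)}\bigr).$$

For either kind of letter, the numbers $\theta$ sum to $(e^{2T}-1)/2$. Therefore

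$$\langle F_Nx,X_N\rangle=\tfrac12(e^{2T}-1)x^Tb+x^TAs.$$

By (3.6) we obtain

$$\langle F_Nx,R_N\rangle=\tfrac12(e^{2T}+1)\,x^TA(x^*-\widehat x).$$

By the Cauchy–Schwarz inequality, (3.6) and (3.9), the left side is at most $e^T\|x\|_A\|x^*\|_A$. Taking $x=x^*-\widehat x$ proves (i).

**Proof of (ii).** The entries of the hard matrix will be Lagrange multipliers of the extremal problem.

*Step 1: Gram matrices.* Allowing the $\zeta_v$ to lie in a space of higher dimension does not increase $T(\pi)$. To see this, place the two vectors of the first front in the plane, keeping their lengths and angle. When $u'$ replaces $u$ in the front $\{u,v\}$, place $\zeta_{u'}$ with its original length and angle to $\zeta_v$, on the same side of $\zeta_v$ as $\zeta_u$. By the triangle inequality for angles, $\zeta_u\cdot\zeta_{u'}$ does not decrease. So (3.1)–(3.3) are preserved.

We may therefore replace the products $\zeta_u\cdot\zeta_v$ by the entries of an arbitrary matrix $\Lambda\succeq O$. For small $\epsilon>0$, maximize $T$ subject to (3.1)–(3.3), $\Lambda\succeq O$ and $\rho_v\ge\epsilon$. The feasible set is nonempty and compact. Let $T_\epsilon\in[0,T(\pi)]$ be the maximum.

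*Step 2: multipliers.* We use the Fritz John rule [8, Theorem 6.1.1]. Suppose that $\xi$ minimizes a smooth function on a closed convex set $\mathcal C$, under finitely many smooth equations and inequalities. Then there are multipliers, not all zero, whose Lagrangian $L$ satisfies $\nabla L(\xi)\cdot(\xi'-\xi)\ge0$ for all $\xi'\in\mathcal C$. The multipliers of the objective and of the inequalities are nonnegative, and those of inactive inequalities vanish.

Here $\mathcal C$ is given by $\Lambda\succeq O$ and $\rho_v\ge\epsilon$, and

$$\begin{aligned}L={}&-m_0T+\sum_va_v(\Lambda_{vv}+\rho_v^2-1)+2\sum_{\rm fronts}m_{uv}\bigl(\cosh(t_u-t_v)-\gamma^{-1}\Lambda_{uv}\bigr)\\&+2\sum_{\rm links}m_{uv}\bigl(\cosh(t_u-t_v)-\Lambda_{uv}-h_{uv}\rho_u\rho_v\bigr),\end{aligned}$$

with $m_{uv}\ge0$ on links. Define a symmetric matrix $A$ by $A_{vv}=a_v$ and $A_{uv}=-m_{uv}$ on edges, all other entries being zero. Its first block corresponds to the $\mathsf b$-vertices. We have $A\ne O$, since otherwise $\partial L/\partial T=0$ would also give $m_0=0$.

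The part of $L$ containing $\Lambda$ is $\operatorname{tr}(A_\gamma\Lambda)$. Hence $A_\gamma\succeq O$ and $A_\gamma\Lambda=O$. Variation of $\rho_v$ gives

$$n_v:=a_v\rho_v-\sum_{u:\,uv\text{ a link}}m_{uv}h_{uv}\rho_u\ge0,\qquad n_v=0\ \text{ if }\rho_v>\epsilon.\tag{3.10}$$

For $v$ outside the first and last fronts, variation of $t_v$ gives

$$\sum_um_{uv}\sinh(t_u-t_v)=0.\tag{3.11}$$

Add $\rho_vn_v$ to $(A_\gamma\Lambda)_{vv}=0$ and use the constraints, which are equalities wherever $m_{uv}\neq0$. The result is

$$a_v-\sum_um_{uv}\cosh(t_u-t_v)=\rho_vn_v\in[0,\epsilon^2a_v].\tag{3.12}$$

*Step 3: admissibility.* If $a_v=0$, then row $v$ of $A$ vanishes, because $A_\gamma\succeq O$. Call such a vertex idle and change its diagonal entry to 1. Let $D=\operatorname{diag}(D_B,D_C)$ be the diagonal part of the resulting matrix $A$. From (3.10) and

$$2|y_uy_v|\le\frac{\rho_v}{\rho_u}y_u^2+\frac{\rho_u}{\rho_v}y_v^2$$

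we get $|y^T(B-D_B)y|\le y^TD_By/\cosh2\alpha$. Since $(\cosh2\alpha-1)/(\cosh2\alpha+1)=1-\nu_B$, the matrix

$$\widehat B=(1+1/\cosh2\alpha)D_B$$

satisfies (1.3). Define $\widehat C$ in the same way. As $A_\gamma\succeq O$, the system is admissible. Moreover,

$$A\succeq(1-\gamma)\operatorname{diag}(B,C)\succeq c_0D,$$

where $c_0>0$ does not depend on $\epsilon$.

*Step 4: two test vectors.* Put $A'=A-\operatorname{diag}(\rho_vn_v)$. Let $\phi^\tau_v=\cosh(t_v-\tau)$, except that $\phi^\tau_v=0$ at idle vertices. By (3.12) and the addition formula,

$$(A'\phi^\tau)_v=-\sinh(t_v-\tau)\sum_um_{uv}\sinh(t_u-t_v).$$

Take $\phi=\phi^0$ and $\chi=\phi^{T_\epsilon}$, which are nonzero. By (3.11), $A'\phi$ is supported on the last front and $A'\chi$ on the first. On the last front $\phi=\chi\cosh T_\epsilon$, and on the first $\chi=\phi\cosh T_\epsilon$. Hence

$$\phi^TA'\phi=\chi^TA'\chi=(\phi^TA'\chi)\cosh T_\epsilon.$$

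Rescale the coordinates so that $D=I$. Then the entries of $A$ are bounded, $A\succeq c_0I$ and $\|A-A'\|_2\le\epsilon^2$. Multiply both vectors by a common factor so that $\phi^TA'\phi=1$, and let $\epsilon\to0$ along a convergent subsequence. We obtain an admissible matrix $A$ supported on the diagonal and the edges, diagonal matrices $\widehat B,\widehat C$, and vectors with

$$\|\phi\|_A=\|\chi\|_A=1,\qquad\phi^TA\chi\ge1/\cosh T(\pi).$$

Again $A\phi$ is supported on the last front and $A\chi$ on the first.

*Step 5: the error.* Take $b=A\chi$, so that $x^*=\chi$. We claim that when the front is $\{\mathsf b_i,\mathsf c_j\}$, the space $\mathcal Y\times\mathcal Z$ is supported on $\mathsf b_0,\dots,\mathsf b_{i-1},\mathsf c_0,\dots,\mathsf c_{j-1}$. Indeed, neither these vertices nor their neighbours include any $\mathsf b_{i'}$ with $i'>i$ or any $\mathsf c_{j'}$ with $j'>j$. So the next letter adds at most $\mathsf b_i$ or $\mathsf c_j$, respectively, and the claim follows by induction.

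Every output $x$ therefore vanishes on the last front. Thus $\phi^TAx=0$, and

$$\|\chi-x\|_A\ge\phi^TA(\chi-x)\ge1/\cosh T(\pi).\qquad\square$$

The minimax error reduction for the order $\pi$ is therefore exactly $1/\cosh T(\pi)$. In particular, using several right-hand sides per solve gains nothing in the worst case.

## 4. Optimal choices of the order

Extend $\delta(\lambda,\mu)$ by zero when $\lambda\mu=0$. It is symmetric, continuous and nondecreasing in each argument.

**Lemma 4.1.** *The function $\delta$ is concave on $[0,\infty)^2$.*

**Proof.** For $d,\lambda>0$ put $\Phi(d,\lambda)=(1-\sinh^2d/\sinh^2\lambda)\tanh d$. With $S=\sinh d$ and $c=\cosh d$, differentiation gives

$$-\Phi_{dd}=\frac{S(2\cosh^2\lambda+4c^4)}{c^3\sinh^2\lambda},\quad-\Phi_{\lambda\lambda}=\frac{S^3(4\cosh^2\lambda+2)}{c\sinh^4\lambda},\quad\Phi_{d\lambda}=\frac{2S^2(2c^2+1)\cosh\lambda}{c^2\sinh^3\lambda}.$$

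The Hessian has negative diagonal entries and determinant

$$\frac{8S^4(\cosh^2\lambda-c^2)^2}{c^4\sinh^6\lambda}\ge0,$$

so $\Phi$ is concave. By (1.4), the condition $0<d\le\delta(\lambda,\mu)$ is equivalent to

$$0<d\le\min\{\lambda,\mu\},\qquad\sqrt{\Phi(d,\lambda)\Phi(d,\mu)}\ge\gamma\sinh d.$$

The geometric mean of nonnegative concave functions is concave, and $\sinh d$ is convex for $d>0$. So these inequalities define a convex set. □

We describe the hyperbolic plane by the points

$$\mathsf P(t,f)=\frac{(\cosh t,\ \sinh t,\ f)}{\sqrt{1-f^2}},\qquad t\in\mathbb R,\ |f|<1,$$

of the hyperboloid $X_0^2-X_1^2-X_2^2=1$. Distances are given by

$$\cosh\operatorname{dist}\bigl(\mathsf P(t,f),\mathsf P(t',f')\bigr)=\frac{\cosh(t-t')-ff'}{\sqrt{(1-f^2)(1-f'^2)}}.\tag{4.1}$$

Call the two points *compatible* if $\gamma\cosh(t-t')\le ff'$. When one point is fixed, this is a homogeneous linear inequality in the hyperboloid coordinates of the other. So the inequality, and likewise the equality, passes from the endpoints of a geodesic segment to the whole segment.

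For $Q=\mathsf P(t,g)$, define $\psi(s,Q)$ by

$$\sinh\psi(s,Q)=\frac{\sinh(s-t)}{\sqrt{1-g^2}}.$$

This is the signed distance from $Q$ to the geodesic with $t$-coordinate $s$. It increases with $s$ and is 1-Lipschitz in $Q$.

**Lemma 4.2.** *Let $\mathsf P(s,f)$ and $\mathsf P(s',f')$, with $s<s'$, be at distance at most $2\lambda$. Suppose that both are compatible with $Q=\mathsf P(t,g)$, where $g>0$, and put $2\mu=\psi(s',Q)-\psi(s,Q)$. Then $s'-s\le2\delta(\lambda,\mu)$.*

**Proof.** Put $d=(s'-s)/2$, $c=\cosh(s-t)$ and $c'=\cosh(s'-t)$. The denominator in (4.1) is at most $1-ff'$, so $\cosh2d\le ff'+(1-ff')\cosh2\lambda$. Together with compatibility, this gives

$$1-\frac{\sinh^2d}{\sinh^2\lambda}\ge ff'\ge\frac{\gamma^2cc'}{g^2}.\tag{4.2}$$

The identity $\tanh\frac{a'-a}2=\frac{\sinh a'-\sinh a}{\cosh a'+\cosh a}$ and the Cauchy–Schwarz inequality give

$$\frac{\tanh^2d}{\tanh^2\mu}=\left(\frac{\sqrt{c^2-g^2}+\sqrt{c'^2-g^2}}{c+c'}\right)^2\le\frac{(c-g^2/c)+(c'-g^2/c')}{c+c'}=1-\frac{g^2}{cc'}.$$

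Hence

$$1-\frac{\sinh^2d}{\sinh^2\mu}=\Bigl(1-\frac{\tanh^2d}{\tanh^2\mu}\Bigr)\cosh^2d\ge\frac{g^2\cosh^2d}{cc'}.\tag{4.3}$$

The right sides of (4.2) and (4.3) are positive, and their product is $\gamma^2\cosh^2d$. Comparison with (1.4) gives $d\le\delta(\lambda,\mu)$. □

A *run* of $\pi$ is a maximal string of consecutive equal letters.

**Theorem 4.3.** *Let $i,j,k$ be positive integers.*

(i) *If one of the two letters forms at most $k$ runs in $\pi$, then $T(\pi)\le2k\,\delta(p\alpha/k,\,q\beta/k)$.*

(ii) $T\bigl((\mathsf B^i\mathsf C^j\mathsf B^i)^k\bigr)=2k\,\delta(2i\alpha,j\beta)$.

(iii) $(2k-1)\,\delta(i\alpha,j\beta)\le T\bigl((\mathsf B^i\mathsf C^j)^k\bigr)\le2k\,\delta(i\alpha,j\beta)$.

**Proof.** For (i), by symmetry let the letter $\mathsf B$ form $r\le k$ runs, of lengths $p_1,\dots,p_r$. Take a configuration of width $T>0$ and represent each vertex $v$ by $\mathsf P(t_v,|\zeta_v|)$. By (3.2), the two points of a front are compatible. By (3.3) and (4.1), the two kinds of links have lengths at most $2\alpha$ and $2\beta$.

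Let $Q_l$ be the point of the $\mathsf c$-vertex that lies in the front during the $l$th run. Let $Q_0$ and $Q_{r+1}$ be the points of $\mathsf c_0$ and $\mathsf c_q$. Let $s_l$ be the $t$-coordinate of the $\mathsf b$-vertex at the end of the $l$th run, with $s_0=0$, and put

$$\bar s_l=\min\bigl\{T,\max\{s_0,\dots,s_l\}\bigr\},\qquad2\mu_l=\psi(\bar s_l,Q_l)-\psi(\bar s_{l-1},Q_l)\ge0.$$

Then $\bar s_0=0$, $\bar s_r=T$ and $\psi(0,Q_0)=\psi(T,Q_{r+1})=0$. Rearranging the sum gives

$$2\sum_{l=1}^r\mu_l=\sum_{l=0}^r\bigl[\psi(\bar s_l,Q_l)-\psi(\bar s_l,Q_{l+1})\bigr]\le\sum_{l=0}^r\operatorname{dist}(Q_l,Q_{l+1})\le2q\beta.$$

If $\bar s_l>\bar s_{l-1}$, then $[\bar s_{l-1},\bar s_l]\subset[s_{l-1},s_l]$. The segment joining the two ends of the $l$th run then contains points with $t$-coordinates $\bar s_{l-1}$ and $\bar s_l$. They are compatible with $Q_l$ and are at distance at most $2p_l\alpha$. Lemma 4.2 gives

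$$\bar s_l-\bar s_{l-1}\le2\delta(p_l\alpha,\mu_l),$$

and this is trivial if the left side vanishes. Add $k-r$ terms $\delta(0,0)$ and apply Lemma 4.1 and monotonicity:

$$T\le2\sum_l\delta(p_l\alpha,\mu_l)\le2k\,\delta(p\alpha/k,q\beta/k).$$

This proves (i) and the upper bounds in (ii) and (iii).

For the lower bounds, let $\delta=\delta(\lambda,\mu)$, and let $f^2$ and $g^2$ be the two factors in (1.4), with $f,g>0$. Put $V_l=\mathsf P(l\delta,f)$ for odd $l$ and $V_l=\mathsf P(l\delta,g)$ for even $l$. By (4.1), the segment $V_{l-1}V_{l+1}$ has length $2\lambda$ for even $l$ and $2\mu$ for odd $l$. Its midpoint has $t$-coordinate $l\delta$. Since $fg=\gamma\cosh\delta$, all its points are compatible with $V_l$ with equality.

Place $\mathsf c_0$ at $V_0$ and $\mathsf b_0$ at the midpoint of $V_{-1}V_1$. Let the successive runs move the front vertices, in equal steps, to $V_1,V_2,V_3,\dots$, except that the last run stops at the midpoint of its segment. To a vertex placed at $\mathsf P(t,e)$ assign $t_v=t$, $\zeta_v=(e,0)$ and $\rho_v=\sqrt{1-e^2}$. Then (3.1) and (3.2) hold.

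Take $(\lambda,\mu)=(2i\alpha,j\beta)$ in case (ii) and $(\lambda,\mu)=(i\alpha,j\beta)$ in case (iii). The two kinds of steps have lengths at most $2\alpha$ and $2\beta$, so (3.3) holds. The widths are $2k\delta$ and $(2k-1)\delta$, respectively. □

**Corollary 4.4.** *Let $\mathcal E(p,q)$ be the smallest worst-case error reduction in the $A$-norm among block methods of all orders with $p$ letters $\mathsf B$ and $q$ letters $\mathsf C$. For positive integers $i$ and $k$,*

$$\frac1{\cosh\bigl(2k\,\delta(i\alpha,\beta)\bigr)}\le\mathcal E(ik,k)\le\frac1{\cosh\bigl((2k-1)\,\delta(i\alpha,\beta)\bigr)},$$

*with equality on the left for even $i$. In particular, with $\kappa_i=\coth^2\delta(i\alpha,\beta)$,*

$$\lim_{k\to\infty}\mathcal E(ik,k)^{1/k}=\frac{\sqrt{\kappa_i}-1}{\sqrt{\kappa_i}+1}.$$

*The same holds with the blocks interchanged.*

**Proof.** In every such order, $\mathsf C$ forms at most $k$ runs. Apply Theorems 3.1 and 4.3, using the orders $(\mathsf B^i\mathsf C)^k$ and, for even $i$, $(\mathsf B^{i/2}\mathsf C\mathsf B^{i/2})^k$. □

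## 5. Two practical preconditioners

Put

$$S_B=I-\operatorname{diag}(\widehat B^{-1},O)A,\qquad S_C=I-\operatorname{diag}(O,\widehat C^{-1})A.$$

### 5.1. The triangular preconditioner

Let

$$M_1=\begin{bmatrix}\widehat B&O\\E^T&\widehat C\end{bmatrix},\qquad W_1=\operatorname{diag}(\widehat B-B,\widehat C),\qquad H_1=AS_B.$$

The matrix $H_1$ is symmetric, and multiplication shows that

$$H_1=W_1M_1^{-1}A,\qquad I-M_1^{-1}A=S_CS_B.$$

This symmetrization is a sign variant of the one that Bramble and Pasciak [6] introduced for saddle point systems; see [12, Lemma 2.2]. If $W_1$ is nonsingular, then $A=P_1H_1$ and $M_1=P_1W_1$ with $P_1=M_1W_1^{-1}$. So $M_1$ is then a restrictive preconditioner in the sense of [3].

**Method 5.1** (The triangular RPCG method).

Solve $\widehat Bz^{(1)}=(b-Ax_0)^{(1)}$, and set $x=x_0+(z^{(1)},0)$ and $r=b-Ax$. For $k=1,2,\dots$, while $r\ne0$:

1. Solve $\widehat Cz^{(2)}=r^{(2)}$ and put $\xi_k=z^Tr$.
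2. Set $v=z$ if $k=1$, and $v\leftarrow z+(\xi_k/\xi_{k-1})v$ otherwise.
3. Solve $\widehat Bw=(Av)^{(1)}$. Put $d=v-(w,0)$ and $\tau=\xi_k/v^TAd$.
4. Update $x\leftarrow x+\tau d$, $r\leftarrow r-\tau Ad$ and $z^{(1)}\leftarrow z^{(1)}-\tau w$. Set $x_k=x$.

The method does not use the values of $\gamma,\nu_B,\nu_C$. After the initial solve, each step needs one solve with each block.

**Theorem 5.1.** *For every admissible system, the eigenvalues of $M_1^{-1}A$ lie in $[1/\kappa_1,1]$, and Method 5.1 satisfies*

$$\|x_k-x^*\|_A\le\frac{\|x_0-x^*\|_A}{\cosh\bigl(2k\,\delta(\alpha,\beta)\bigr)}.$$

*It thus reaches the lower bound for $\mathcal E(k,k)$ with one additional solve.*

**Proof.** Let $R=\widehat B-B$, $e=(e_1,e_2)$ and $S_Be=(y,e_2)$, so that $\widehat By=Re_1-Ee_2$. Expansion gives

$$e^TH_1e=\|S_Be\|_A^2+\|e_1-y\|_R^2=\|e_1\|_R^2+\|e_2\|_C^2-\|y\|_{\widehat B}^2.\tag{5.1}$$

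Hence $H_1\preceq W_1$. Put $K=\kappa_1-1$. Young's inequality and (1.3) give

$$\frac{e^TW_1e}{\kappa_1}\le\|e_1-y\|_R^2+\frac{K_B}K\|y\|_B^2+\frac{1+K_C}{1+K}\|e_2\|_C^2.$$

Equation (1.4) says that

$$\Bigl(1-\frac{K_B}K\Bigr)\Bigl(1-\frac{1+K_C}{1+K}\Bigr)=\gamma^2,$$

with both factors positive. By (1.2), the last two terms of the preceding estimate therefore sum to at most $\|S_Be\|_A^2$. So $W_1/\kappa_1\preceq H_1$.

On $\ker W_1$ the matrices $A$ and $M_1$ agree. On $\mathbb R^n/\ker W_1$, the operator $M_1^{-1}A$ is self-adjoint in the $W_1$-inner product and has spectrum in $[1/\kappa_1,1]$. This proves the first assertion.

Introduce $u=x_0$, updated by $u\leftarrow u+\tau v$. By induction, $x^*-x=S_B(x^*-u)$. Moreover, $Ad=H_1v$, and after step 1 we have $z=M_1^{-1}A(x^*-u)$ and $r=W_1z$. Hence the vectors $u_k$ are the CG iterates for this operator on the quotient space. By (5.1) and (1.5),

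$$\|x_k-x^*\|_A\le\|u_k-x^*\|_{H_1}\le\frac{\|x_0-x^*\|_{H_1}}{\cosh(2k\,\delta(\alpha,\beta))}.$$

Since $H_1\preceq A$, the result follows. □

### 5.2. The damped symmetric preconditioner

Put $\omega=2/(2-\nu_B)$ and $S=I-\omega\operatorname{diag}(\widehat B^{-1},O)A$, and define $M_2$ by

$$I-M_2^{-1}A=SS_CS.$$

This is the known symmetric two-level preconditioner [5,11] with a scaled smoother. Like $PP^T$, it needs two solves with $\widehat B$ and one with $\widehat C$.

**Theorem 5.2.** *For every admissible system, $M_2$ is SPD and $\kappa(M_2^{-1}A)\le\kappa_2$. For every $k$, the worst-case error reduction of $k$ CG steps preconditioned by $M_2$ equals $\mathcal E(2k,k)$.*

**Proof.** We have $S^2=I-\operatorname{diag}(\widehat B_2^{-1},O)A$, where the symmetric matrix $\widehat B_2$ is defined by

$$I-\widehat B_2^{-1}B=(I-\omega\widehat B^{-1}B)^2.$$

The eigenvalues of $I-\omega\widehat B^{-1}B$ are real and have modulus at most $\nu_B/(2-\nu_B)=1/\cosh2\alpha$. So $\widehat B_2$ satisfies (1.3) with $2\alpha$ in place of $\alpha$. By Theorem 5.1, the spectrum of $S_CS^2$ lies in $[0,1-1/\kappa_2]$. The $A$-self-adjoint matrix $SS_CS$ has the same spectrum. Now apply (1.5) and Corollary 4.4. □

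For this preconditioner, the estimate of [11], as restated in [16, Theorem 2.3], gives the condition number bound

$$\frac{1+K'+K_C}{1-\gamma^2},\qquad K'=\frac1{\sinh^22\alpha}.$$

This is 1 plus the sum of the two positive roots of $(K-K')(K-K_C)=\gamma^2K(K+1)$. By (1.4), $\kappa_2$ is 1 plus the larger root, so it is always strictly smaller.

## 6. Numerical comparison of the bounds

The table evaluates the formulas for $\nu_B=\nu_C=\nu$; it does not report experiments. Here $\kappa_I$ is the condition number of the RPCG method with $W=I$ on the system (2.3). It equals $1+s$, where $s$ is the larger root of $(s-K_B)(s-K_C-\gamma^2(1-\nu_B))=\gamma^2s^2$.

| $\nu$ | $\gamma$ | $\sigma$ from [4] | $\sigma_*$ | $\kappa_I$ | $\kappa_2$ | $\kappa_1$ |
|---|---|---|---|---|---|---|
| 0.5 | 0.3 | 34.0 | 2.25 | 2.46 | 2.22 | 2.62 |
| 0.5 | 0.9 | not applicable | 8.56 | 13.0 | 11.1 | 15.4 |
| 0.9 | 0.5 | not applicable | 18.1 | 19.0 | 14.2 | 19.5 |

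The columns $\sigma$ and $\sigma_*$ correspond to $W=\bar W$, which requires solving a further coupled system at each step. The columns $\kappa_I$ and $\kappa_2$ use the same solves per step, and $\kappa_1$ uses one solve fewer.

## 7. Conclusion and remarks

The convergence theorem of [4] holds for all $\gamma,\nu_B,\nu_C\in(0,1)$, with the sharp constant $\sigma_*$. On the same class of systems, the minimax error for every prescribed order of block solves is $1/\cosh T(\pi)$, and Method 3.1 attains it. For integer ratios of solves, periodic orders have the best asymptotic rate. For even ratios they are exactly optimal.

The lower bounds do not cover orders chosen adaptively during the iteration. Nor do they cover methods with additional solvers, such as a factorization of an approximate Schur complement. For non-integer ratios, Theorem 3.1 still characterizes the optimum and Theorem 4.3 bounds it, but we have not found a closed form. All results assume exact arithmetic.
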